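# Nonlinearity and Separation of Variables:

Claude

*Autonomous unpublished manuscript*

## A Short Convergence Proof for the ICA Algorithm with One Linear and One Cubic Channel

**Abstract.** We give a short proof of the convergence theorem of Xu, Cheung, Ruan and Amari for the averaged natural gradient ICA flow with one linear and one cubic channel. The two sources have kurtoses of opposite signs, or exactly one kurtosis is zero. A change of coordinates turns the cost into a sum of four functions of one variable. It follows that every nonsingular initial value leads to separation, and that outside a null set of initial values the cubic channel recovers the flatter source. The original statement omits this exceptional set, which is not empty.

## 1 Introduction

A fixed nonlinearity in independent component analysis (ICA) can separate sources whose distributions it models only roughly. The main evidence for this 'loose matching' in [16] is a global convergence theorem for two channels. The proof there, the only one known to us, solves the polynomial equilibrium equations, examines the $4\times4$ Hessian at two groups of solutions, and ends with six cases. When a source is gaussian, the Hessian test leaves the stability of one group undecided.

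We replace these computations by one identity, eq. (7) below. It shows at once where the equilibria are, which of them are stable, and why trajectories cannot escape. Gaussian sources need no separate treatment. The same identity lets us prove that almost no trajectory ends at a saddle point, a step that the theorem needs and that is absent from [16]. Only calculus, Fubini's theorem and basic facts on differential equations are used.

## 2 Problem and the averaged ICA algorithm

Let $\mathbf s=[s_1,s_2]^T$ consist of independent *sources* with zero means, positive variances and finite fourth moments. Their *kurtoses* are
$$\kappa_i=E[s_i^4]/E[s_i^2]^2-3 .$$
As in the proof in [16], sources are classified by kurtosis: *super-gaussian* means $\kappa_i>0$, *sub-gaussian* means $\kappa_i<0$, and *non-gaussian* means one of these two. The *flatter* source is the one with smaller kurtosis.

With a nonsingular mixing matrix $\mathbf A$ and a de-mixing matrix $\mathbf W$, the *recovered signals* are $\mathbf y=\mathbf V\mathbf s$, where $\mathbf V=\mathbf W\mathbf A$. The natural gradient algorithm [3] is $\Delta\mathbf W\propto[\mathbf I+\mathbf h(\mathbf y)\mathbf y^T]\mathbf W$, with $\mathbf h(\mathbf y)=[h_1(y_1),h_2(y_2)]^T$. The analysis in [16] specifies no step size and works with the expected update. Accordingly, convergence refers throughout to the averaged flow
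$$\dot{\mathbf V}=\mathbf F\mathbf V,\qquad \mathbf F=\mathbf I+E[\mathbf h(\mathbf y)\mathbf y^T]. \tag{1}$$

We take $h_1(y_1)=-ay_1$ and $h_2(y_2)=-by_2^3$ with $a,b>0$; in [16] these constants are $-c_{11}$ and $-c_{23}$. Up to an additive constant, the cost function on nonsingular matrices is
$$J(\mathbf V)=\tfrac a2E[y_1^2]+\tfrac b4E[y_2^4]-\log|\det\mathbf V|. \tag{2}$$
Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm. Since $\nabla J=-E[\mathbf h(\mathbf y)\mathbf s^T]-\mathbf V^{-T}$, we have
$$\mathbf F=-(\nabla J)\mathbf V^T,\qquad \dot J=\langle\nabla J,\mathbf F\mathbf V\rangle=-|\mathbf F|^2. \tag{3}$$
So the nonsingular equilibria of eq. (1) are the critical points of $J$, and elsewhere $J$ strictly decreases.

## 3 Nonlinearity and Global Convergence

We place the theorem among the neighbouring results.

(i) For general nonlinearities, local stability of a separating solution is analysed in [2], and recently in [8].

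(ii) For two cubic channels, [6] solves for all equilibria, determines their stability and gives a global convergence theorem. It also studies the cost along radial lines.

(iii) For whitened signals, it is classical to find sources as extrema of the kurtosis of one output [7]. Our function $q$ below is that contrast. Gaussian models for the remaining outputs link such contrasts to the likelihood [9]. The 'one-bit-matching' theorems [11, 12, 15] describe the optima of a simplified kurtosis-based cost over orthogonal matrices, whereas eq. (1) moves through general nonsingular matrices.

(iv) For one linear and one cubic channel we have the theorem of [16]. We state it with the necessary correction to the words "any initial value" (see Section 4).

**THEOREM 1** *Let $h_1(y_1)=-ay_1$ and $h_2(y_2)=-by_2^3$ with $a,b>0$, and let the sources of Section 2 satisfy one of the following:*

*(a) their kurtoses have opposite signs;*

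*(b) exactly one of them has zero kurtosis, as when one is gaussian and the other non-gaussian.*

*Then:*

*1. From every nonsingular initial value, the solution of eq. (1) converges to one of the eight separating matrices*
$$\mathrm{A_I}:\quad \mathbf V=\begin{bmatrix}\pm(aE[s_1^2])^{-1/2}&0\\0&\pm(bE[s_2^4])^{-1/4}\end{bmatrix}, \tag{4}$$
$$\mathrm{A_{II}}:\quad \mathbf V=\begin{bmatrix}0&\pm(aE[s_2^2])^{-1/2}\\ \pm(bE[s_1^4])^{-1/4}&0\end{bmatrix}. \tag{5}$$

*2. The four at which $y_2$ recovers the flatter source are the global minima of $J$ and are asymptotically stable. The other four are saddle points.*

*3. Outside a set of initial values of Lebesgue measure zero, the limit is one of the four stable solutions.*

**Proof** For a scaled permutation matrix $\mathbf T$, replacing $(\mathbf s,\mathbf V)$ by $(\mathbf T\mathbf s,\mathbf V\mathbf T^{-1})$ preserves $\mathbf y$, eq. (1) and the statement. So we may assume that the sources have unit variance and that $\kappa_1\ge0\ge\kappa_2$, not both zero.

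*Separation of variables.* Put
$$q(\theta)=E[(s_1\cos\theta+s_2\sin\theta)^4]=3+\kappa_1\cos^4\theta+\kappa_2\sin^4\theta>0 .$$
Taking for $\theta$ the direction of the second row, we can write every nonsingular $\mathbf V$ uniquely as
$$\mathbf V=\begin{bmatrix}p&z\\0&w\,q(\theta)^{-1/4}\end{bmatrix}\begin{bmatrix}\sin\theta&-\cos\theta\\ \cos\theta&\sin\theta\end{bmatrix}, \tag{6}$$
with $p\ne0$, $z\in\mathbb R$, $w>0$ and $\theta\in\mathbb R/2\pi\mathbb Z$. In these smooth coordinates $E[y_1^2]=p^2+z^2$, $E[y_2^4]=w^4$ and $\det\mathbf V=pw\,q^{-1/4}$. Hence
$$J=\underbrace{\Big(\tfrac a2p^2-\log|p|\Big)+\tfrac a2z^2+\Big(\tfrac b4w^4-\log w\Big)}_{H(p,z,w)}+\tfrac14\log q(\theta). \tag{7}$$

On each interval of its domain, each of the three terms of $H$ is strongly convex and tends to $+\infty$ at both ends. So the sets $\{J\le c\}$ are compact, and the only critical points of $H$ are its two global minima
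$$p=\pm a^{-1/2},\qquad z=0,\qquad w=b^{-1/4}.$$
For the last term,
$$q'(\theta)=-4\sin\theta\cos\theta\,\big(\kappa_1\cos^2\theta-\kappa_2\sin^2\theta\big),$$
and the bracket is positive whenever $\sin\theta\cos\theta\neq0$. Thus $J$ has exactly eight critical points, which eq. (6) identifies:

| $\theta$ | $q(\theta)$ | Solution | $y_2$ recovers | Type |
|---|---|---|---|---|
| $\pm\pi/2$ | minimum, $3+\kappa_2$ | $\mathrm{A_I}$ | $s_2$ (flatter) | global minima of $J$ |
| $0,\ \pi$ | maximum, $3+\kappa_1$ | $\mathrm{A_{II}}$ | $s_1$ | saddle points of $J$ |

*Convergence.* By eq. (3), a trajectory stays in a compact set $\{J\le c\}$. It therefore exists for all $t\ge0$, and its limit points form a nonempty connected invariant set. On that set $J$ equals $\lim J(\mathbf V(t))$, so $\mathbf F=\mathbf 0$ there by eq. (3). Being connected, the set is a single one of the eight points. In a punctured neighbourhood of a point of $\mathrm{A_I}$ we have $J>\min J$ and $\dot J<0$, which is Lyapunov's criterion for asymptotic stability. This proves statements 1 and 2.

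*Avoidance of the saddle points.* Fix $\mathbf V_*$ in $\mathrm{A_{II}}$. We first show that trajectories can converge to it only exponentially fast. A function with $f''\ge m>0$ on an interval satisfies $f-\min f\le (f')^2/2m$. Apply this to the terms of $H$. Their derivatives are partial derivatives of $J$, so they are $O(|\mathbf F|)$ near $\mathbf V_*$. Since $q$ is maximal at $\mathbf V_*$, there is $\gamma>0$ such that, near $\mathbf V_*$,
$$\delta:=J-J(\mathbf V_*)\le H-\min H\le|\mathbf F|^2/2\gamma .$$
Along a trajectory tending to $\mathbf V_*$ we eventually have $\dot\delta\le-2\gamma\delta$, so $\int_t^\infty|\mathbf F|^2=\delta(t)=O(e^{-2\gamma t})$. By the Cauchy–Schwarz inequality, the distance travelled during $[t,t+1]$ is $O(e^{-\gamma t})$. Summing over successive intervals gives
$$|\mathbf V(t)-\mathbf V_*|=O(e^{-\gamma t}). \tag{8}$$

In the variable $\mathbf X=\mathbf V\mathbf V_*^{-1}$ the flow is $\dot{\mathbf X}=-(\nabla_XJ)\mathbf X^T\mathbf X$. Its linearization at $\mathbf X=\mathbf I$ is the symmetric operator $L=-\nabla_X^2J(\mathbf I)$. As $\mathbf V_*$ is not a local minimum, some $\mathbf U\ne\mathbf 0$ has $\langle\mathbf U,L\mathbf U\rangle\ge0$. Choose $\beta\in(0,\gamma)$ such that $M=L+\beta\,\mathrm{id}$ is invertible. Then $\langle\mathbf U,M\mathbf U\rangle>0$.

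Take a small closed ball of nonsingular matrices about $\mathbf I$, containing no other equilibrium, on which the derivative of the vector field is within $1/\|M^{-1}\|$ of $L$ in operator norm. Let $S$ be the closed set of initial values whose trajectories never leave this ball. By statement 1, these trajectories tend to $\mathbf I$. For two of them put $\mathbf D=e^{\beta t}(\mathbf X_1-\mathbf X_2)$. The mean value inequality gives $|\dot{\mathbf D}-M\mathbf D|\le|\mathbf D|/\|M^{-1}\|\le|M\mathbf D|$, and therefore
$$\tfrac{d}{dt}\langle\mathbf D,M\mathbf D\rangle=2\langle\dot{\mathbf D},M\mathbf D\rangle\ge0 .$$
By eq. (8), $\mathbf D\to\mathbf 0$, so $\langle\mathbf D(0),M\mathbf D(0)\rangle\le0$. Hence $S$ meets each line parallel to $\mathbf U$ at most once, and it is null by Fubini's theorem.

Every trajectory tending to $\mathbf I$ lies in $S$ at some integer time $n$. The time-$n$ map is a diffeomorphism onto its image, so the preimage of $S$ under it is null. Taking the union over $n$ and over the four saddle points proves statement 3. □

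The convergence paragraph is LaSalle's argument [10], and the changes of variable $\mathbf V\mathbf T^{-1}$ and $\mathbf V\mathbf V_*^{-1}$ use the equivariance of [5]. The last part combines the gradient inequality of Polyak and Łojasiewicz (see [13]) with the cone argument of stable manifold theory (see [14]). It ends with the usual pull-back of a null set, as in [1, 4].

We argued directly because the avoidance theorems for strict and weakly strict saddle points [1, 4] miss part of case (b). When $\kappa_1=0$, the maximum of $q=3+\kappa_2\sin^4\theta$ is of fourth order, and the Hessian of $J$ at $\mathrm{A_{II}}$ is nonzero and positive semi-definite.

## 4 Necessity of the qualifications

Read word for word, the statement in [16] is false for eq. (1) in three respects. These account for the qualifications made above.

(i) *The initial value must be nonsingular.* Eq. (1) gives $\frac d{dt}\det\mathbf V=(\operatorname{tr}\mathbf F)\det\mathbf V$, so a singular matrix stays singular. The proof in [16] also assumes $\det\mathbf V\ne0$.

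(ii) *The flatter source is not selected from every initial value.* A trajectory started at a saddle point stays there, and its $y_2$ recovers the more peaked source. So the exceptional set in statement 3 is never empty. Even on that set, statement 1 gives separation from every nonsingular start.

(iii) *'Non-gaussian' must refer to kurtosis.* Let $s_1$ be gaussian, and let $s_2$ take the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Then $q\equiv3$. By eq. (7), $J$ has global minima at every angle $\theta$, and those off the axes do not separate the sources.

## 5 Conclusion

With one linear and one cubic channel, the ICA cost splits into three elementary terms and the logarithm of the normalized fourth moment of the cubic output. Under condition (a) or (b), this shows that the averaged algorithm separates the sources from every nonsingular initial value, and gives the flatter source to the cubic channel from almost every one. It also explains the loose matching in this case: the source distributions enter eq. (7) only through $q$, and the signs of the two kurtoses already fix where $q$ is smallest.
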